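# Sharp Reverse Inequalities between Rényi and Hentschel–Procaccia Dimensions of Compactly Supported Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frigyesi and Hössjer showed that the Hentschel–Procaccia (HP) dimension of order $q\le-1$ of a probability measure on $\mathbb R^p$ is at most its Rényi dimension, with equality under a regularity condition. We study how large the difference can be for an arbitrary compactly supported measure. For $q=-1$ we determine all possible values of the four upper and lower dimensions, and the range of each HP dimension when the support is prescribed. In particular, the upper dimensions agree if either is less than one, and they always agree on the line.

For $q<-1$ we consider the upper Rényi dimension along a translated $r$-adic grid. If the upper HP dimension $d$ is finite and the support has upper box dimension $b$, then for almost every translation this Rényi dimension lies between $d$ and $d+b(d-1/|q|)_+$. The bound is attained.

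*Keywords and Phrases:* Generalized dimensions; Rényi dimension; Hentschel–Procaccia dimension; Box counting; Spanning trees; Translated grids

## 1. INTRODUCTION

Throughout, $\mu$ is a Borel probability measure on $\mathbb R^p$ with compact support $K$. We use the maximum norm, write $B(x,h)$ for the closed ball, and put $\mu_h(x)=\mu(B(x,h))$. Let $\Gamma_h$ be the grid of cubes $h(i+(0,1]^p)$, $i\in\mathbb Z^p$. For $q<0$ and $u\in\mathbb R^p$, set

$$I_q(h)=\int\mu_h(x)^q\,d\mu(x),\qquad S_q(h,u)=\sum_{\gamma\in\Gamma_h+u,\ \mu(\gamma)>0}\mu(\gamma)^{1+q}.$$

For a positive function $f$, let $\chi^+(f)$ and $\chi^-(f)$ be the upper and lower limits of $\log f(h)/\log(1/h)$ as $h\to0$.

**DEFINITION 1** The upper and lower HP and Rényi dimensions of order $q<0$ are

$$d^\pm_\mu(q;\Psi)=\chi^\pm(I_q)/|q|,\qquad d^\pm_\mu(q;\Gamma)=\chi^\pm(S_q(\cdot,0))/|q|.$$

The superscript is dropped when the two limits coincide.

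This is the parametrization of Frigyesi and Hössjer (2001). Many authors use $1+q$ as the order instead.

The grid cube containing $x$ lies in $B(x,h)$, so

$$I_q(h)\le S_q(h,u).\tag{1}$$

Let $N(h)=N(K,h)$ be the least number of balls of radius $h$ covering $K$, and let $\Delta^\pm(K)=\chi^\pm(N)$ be the box dimensions. The closures of the cubes of positive mass cover $K$, and a ball of radius $h$ meets at most $3^p$ cubes. Hence

$$N(h)\le S_{-1}(h,u)\le3^pN(h),\qquad d_\mu^\pm(-1;\Gamma)=\Delta^\pm(K).\tag{2}$$

The main theorem of Frigyesi and Hössjer (2001, Theorem 1) says that the HP and Rényi dimensions coincide for $q>-1$. For $q\le-1$ it gives

$$d^\pm_\mu(q;\Psi)\le d^\pm_\mu(q;\Gamma),\tag{3}$$

with equality if $\mu$ is weakly diametrically regular, a condition comparing the masses of neighbouring cubes. Their examples show that (3) can be strict, but they give no bound on the difference.

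We obtain optimal bounds without a regularity assumption. Section 2 treats $q=-1$. There we find the range of each HP dimension on a given support (Theorem 1) and all relations among the four dimensions in (3) (Theorem 2). Section 3 treats $q<-1$, where no bound is possible for a fixed grid. We give the optimal bound for the upper dimension along almost every translate of an $r$-adic grid (Theorem 3). The proofs are collected in Section 4.

The equivalence for $q>-1$ was also studied by Barbaroux, Germinet and Tcheremchantsev (2001). Riedi (1995) observed that grid sums behave badly for $q<-1$ and repaired them by enlarging the cubes. The closest work on the negative range is Germinet and Tcheremchantsev (2006). Without assuming doubling, they give criteria, in terms of $\inf_{x\in K}\mu_h(x)$, for the HP dimensions to be finite and to agree with Rényi dimensions defined through balls. Our Lemma 4 is a form of that comparison and is not claimed as new. (We describe their paper from memory, and no proof below depends on it.) Our concern is the exact size of the discrepancy for the unmodified grid.

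Theorem 1 involves trees. Kozma, Lotker and Stupp (2006) recover the upper box dimension from a supremum over minimal spanning trees of finite subsets. The exponent needed here is an infimum over trees with dense vertex set, and it can be smaller. For another dimension of measures, the minimum over all measures with a given support was found by Falconer, Fraser and Käenmäki (2023). Random translation of grids is a standard device; see for instance Nazarov, Treil and Volberg (2003).

## 2. THE ORDER $q=-1$

We begin by averaging over the position of the grid.

**LEMMA 1** (Averaged reverse inequality.) *For $q<0$ and $h>0$,*

$$h^{-p}\int_{[0,h)^p}S_q(h,u)\,du\le\frac{2p}{h}\int_0^{h/2}I_q(t)\,dt.$$

Write $I=I_{-1}$. Lemma 1 and (2) give

$$N(h)\le\frac{2p}h\int_0^hI(t)\,dt.\tag{4}$$

If $I(t)=O(t^{-s})$ with $s<1$, then $N(h)=O(h^{-s})$ by (4). Therefore

$$d^+_\mu(-1;\Psi)\ge\min\{1,\Delta^+(K)\}.\tag{5}$$

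To find the best bound on a given set, we need two geometric exponents.

**DEFINITION 2** (Tree exponent.) For a bounded sequence $\mathbf x=(x_k)_{k\ge1}$, repetitions allowed, define the *gaps* $g_1=\infty$ and $g_k=\min_{j<k}\|x_k-x_j\|$. Put $n_{\mathbf x}(h)=\#\{k:g_k>h\}$. Then

$$\tau(K)=\inf\{\chi^+(n_{\mathbf x}):\ \mathbf x\text{ is a dense sequence in }K\}.$$

Joining each term to a nearest predecessor produces a tree with edge lengths $g_k$. Thus $\tau(K)$ is the infimum of those $s>0$ for which some such tree, dense in $K$, has $\sum_{k\ge2}g_k^s<\infty$.

**DEFINITION 3** (Component exponent.) Two points of a set lie in the same *$h$-component* if they are joined by a finite chain in the set with steps at most $h$. Let $M(h)$ be the number of $h$-components of $K$, and put $\kappa(K)=\chi^-(M)$.

The next two lemmas pass from sequences to measures and back.

**LEMMA 2** *For every bounded sequence $\mathbf x$ there is a probability measure whose support is the closure of $\{x_k\}$ and which satisfies $\frac12n_{\mathbf x}(h)\le I(h)\le n_{\mathbf x}(h)+1$ for all $h>0$.*

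**LEMMA 3** *For every $\mu$ there is a dense sequence $\mathbf x$ in $K$ such that $n_{\mathbf x}(h)\le C\log(2/h)\,I(h/7)$ for $0<h\le1$. The constant $C$ depends only on $p$.*

**THEOREM 1** (Prescribed support.) *Let $K\subset\mathbb R^p$ be nonempty and compact. As $\mu$ ranges over the probability measures with support $K$,*

$$\{d^+_\mu(-1;\Psi)\}=[\tau(K),\Delta^+(K)],\qquad \{d^-_\mu(-1;\Psi)\}=[\kappa(K),\Delta^-(K)].$$

Thus, at $q=-1$, equality holds in (3) for every measure with support $K$ if and only if $\tau(K)=\Delta^+(K)$ and $\kappa(K)=\Delta^-(K)$.

*Example 1* (Star-shaped sets.) Let $K\subset B(0,1)$ have more than one point and be star-shaped about $0$. Take a dense sequence $(y_j)$ in $K$ and put $L_j=2^{j!}$. List $0$ and then, for $j=1,2,\dots$, the points $iy_j/L_j$, $i=1,\dots,L_j$. The gaps in stage $j$ are at most $1/L_j$, so

$$n_{\mathbf x}(h)\le1+2/h,\qquad n_{\mathbf x}(1/L_j)\le1+2L_{j-1}.$$

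Since $\Delta^+(K)\ge1$, Lemma 2 and (5) give a measure with support $K$ for which $d^-_\mu(-1;\Psi)=0$ and $d^+_\mu(-1;\Psi)=1$. In particular $\kappa(K)=0$ and $\tau(K)=1$. For $K=[0,1]^p$ the two ranges in Theorem 1 are $[1,p]$ and $[0,p]$.

Our second result lists every relation among the four dimensions.

**THEOREM 2** (All possible values.) *There is a compactly supported probability measure on $\mathbb R^p$ with $d^\pm_\mu(-1;\Psi)=a^\pm$ and $d^\pm_\mu(-1;\Gamma)=b^\pm$ if and only if*

$$0\le a^-\le a^+\le b^+\le p,\qquad a^-\le b^-\le b^+,\tag{6}$$

$$a^+\ge\min\{1,b^+\},\tag{7}$$

$$a^-(1-b^-)\ge b^-(1-b^+)\quad\text{whenever }b^+<1.\tag{8}$$

The following is immediate.

**COROLLARY 1** *Let $\mu$ have compact support. Then $d^+_\mu(-1;\Psi)=d^+_\mu(-1;\Gamma)$ if $p=1$, or if either side is less than one. If one of the limits $d_\mu(-1;\Psi)$, $d_\mu(-1;\Gamma)$ exists and is less than one, then both exist and are equal.*

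*Remark 1* Condition (8) has the form of a known relation between the box dimensions of a subset of the line and the lengths of its complementary intervals (Falconer, 1997, Section 3.2). Here it holds for every compactly supported measure, in every ambient dimension.

## 3. ORDERS $q<-1$ AND TRANSLATED GRIDS

When $q<-1$, a single cube that cuts off a thin piece of $K$ can dominate $S_q$. Even Lebesgue measure on $[0,1]$ has $d^+_\mu(q;\Gamma)=\infty$, as is seen by taking $h$ just below $1/n$. We therefore fix an integer $r\ge2$, use $r$-adic scales as in Corollary 1 of Frigyesi and Hössjer (2001), and allow a translation.

**DEFINITION 4** The upper Rényi dimension along the $r$-adic grid translated by $u$ is

$$D_\mu(q;u)=\limsup_{m\to\infty}\frac{\log S_q(r^{-m},u)}{|q|\,m\log r}.$$

By (1) and the monotonicity of $I_q$, we have $D_\mu(q;u)\ge d^+_\mu(q;\Psi)$ for every $u$. So only finite HP dimensions need to be considered.

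**THEOREM 3** (Typical grids.) *Let $q<-1$, and let $\mu$ have compact support $K$. Suppose that $d=d^+_\mu(q;\Psi)<\infty$, and put $b=\Delta^+(K)$. Then $b\le\min\{p,d\}$, and for Lebesgue almost every $u$,*

$$d\le D_\mu(q;u)\le d+b\Big(d-\frac1{|q|}\Big)_+.\tag{9}$$

*Conversely, let $0<d<\infty$ and $0\le b\le\min\{p,d\}$. There is a compactly supported probability measure with $d_\mu(q;\Psi)=d$ and $\Delta^+(K)=b$ for which the upper bound in (9) is an equality for almost every $u$.*

Varying $b$, and using a point mass for $d=0$, gives the exact range.

**COROLLARY 2** *Let $q<-1$. Finite numbers $d,D$ satisfy $d=d^+_\mu(q;\Psi)$ and $D=D_\mu(q;u)$ for almost every $u$, for some compactly supported $\mu$ on $\mathbb R^p$, if and only if*

$$0\le d\le D\le d+\min\{p,d\}\,(d-1/|q|)_+.$$

*In particular, the two upper dimensions agree for almost every $u$ when $|q|\,d^+_\mu(q;\Psi)\le1$, and the constant $1$ cannot be increased.*

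Theorem 3 excludes a null set of translations and concerns only upper dimensions. Both restrictions are necessary. From now on, $\theta=|q|-1>0$ when $q<-1$, and $\delta_x$ is the unit mass at $x$.

*Example 2* (A fixed grid.) Put $\omega_k=e^{-k^2}$ and $\eta_k=r^{-k-1}e^{-1/\omega_k}$. Let $\mu$ be proportional to

$$\delta_0+\sum_{k\ge1}\big(k^{-2}\delta_{r^{-k}}+\omega_k\delta_{r^{-k}+\eta_k}\big).$$

The atom at $r^{-k}+\eta_k$ is alone in its cell of $\Gamma_{r^{-k-1}}$, so $D_\mu(q;0)=\infty$.

Now consider $I_q(t)$. All but $O(\log(1/t))$ of the pairs lie within $t$ of the origin, and these contribute $O(1)$ in total. Each remaining pair contributes $O(k^{2\theta}+\log^\theta(1/t))$, because $\eta_k>t$ forces $1/\omega_k<\log(1/t)$. Hence $d_\mu(q;\Psi)=0$.

*Example 3* (Lower dimensions.) List $0$ and then, for $j=1,2,\dots$, the points $i/L_j$, $i=1,\dots,L_j$. Give the $k$th term mass $m_k=c\,2^{-k!}$, with $c$ a normalizing constant. Since $\sum_k m_km_{k-1}^q<\infty$,

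$$I_q(h)\le C+\sum_{g_k>h}m_k^{-\theta}.$$

At $h=1/L_j$ the sum involves only earlier stages. So $d^-_\mu(q;\Psi)=0$ if $L_j$ grows fast enough.

However, every grid of side $h$ has at least $n=\lfloor1/h\rfloor$ cells of positive mass. One of them avoids the first $n-1$ terms and has mass at most $2m_n$. Thus $\chi^-(S_q(\cdot,u))=\infty$ for every $u$.

## 4. PROOFS

Below, $C$ and $c$ denote positive constants that depend neither on the scale nor on the stage $j$ of a construction. The notation $f\asymp g$ means $cg\le f\le Cg$.

*Proof of Lemma 1* Let $\gamma_u(y)$ be the cube of $\Gamma_h+u$ containing $y$, so that

$$S_q(h,u)=\int\mu(\gamma_u(y))^q\,d\mu(y).$$

Fix $y\in K$ and let $u$ be uniform on $[0,h)^p$. The distance $\rho$ from $y$ to the boundary of $\gamma_u(y)$ satisfies $P(\rho>t)=(1-2t/h)^p$ for $0\le t\le h/2$. So its density is at most $2p/h$.

The cube contains the open ball of radius $\rho$ about $y$. That ball has mass $\mu_\rho(y)$, except for countably many values of $\rho$. Hence

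$$E\,\mu(\gamma_u(y))^q\le\frac{2p}h\int_0^{h/2}\mu_t(y)^q\,dt.$$

Integrate with respect to $\mu$. ■

*Proof of Lemma 2* We use masses that change rapidly from one point to the next, as in Example 4 of Frigyesi and Hössjer (2001). Let $\mu=\sum_k m_k\delta_{x_k}$, with $m_k$ proportional to $2^{-k^2}$. Then $I(h)=\sum_km_k/\mu_h(x_k)$.

If $g_k>h$, then $m_k\le\mu_h(x_k)\le\sum_{j\ge k}m_j\le2m_k$, so the $k$th term lies in $[1/2,1]$. If $g_k\le h$, the term is at most $m_k/m_{k-1}=2^{1-2k}$. These last bounds sum to less than one. ■

*Proof of Lemma 3* Frigyesi and Hössjer (2001, proof of Lemma 1) move from a cube to a heavier neighbour at a fixed scale. We combine this move with changes of scale.

Consider the cubes of $\Gamma_\ell$ for $\ell=1,\frac12,\frac14,\dots$. Two cubes of the same side are neighbours if their closures meet. Call $\gamma$ *good* if $\mu(\gamma)>0$ and no neighbour has mass greater than $2^{p+1}\mu(\gamma)$. If $\gamma$ is good with side $\ell$ and $x\in\gamma$, then $\mu_\ell(x)\le3^p2^{p+1}\mu(\gamma)$. Therefore

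$$\#\{\text{good cubes of side }\ell\}\le3^p2^{p+1}I(\ell).\tag{10}$$

Start from any cube $\gamma$ of positive mass and side $\ell$. If it is not good, pass to a neighbour of mass greater than $2^{p+1}\mu(\gamma)$, and then to the heaviest of the $2^p$ dyadic children of that neighbour. This more than doubles the mass, halves the side, and moves the centre by at most $5\ell/4$.

Repeat the step while the current cube is not good. Since masses are at most one, we stop at a good cube $\gamma^*$. Every point of $\gamma^*$ lies within $3\ell$ of the centre of $\gamma$. Moreover, either $\gamma^*=\gamma$ or $\mu(\gamma^*)>2\mu(\gamma)$.

Choose $z_\gamma\in K\cap\gamma$ for each good cube $\gamma$. These points are dense in $K$. Indeed, if $x\in K$, then $B(x,\ell)$ meets a cube $\gamma$ of side $\ell$ and positive mass, and $\|x-z_{\gamma^*}\|\le5\ell$.

For a good cube $\gamma$ of side $\ell<1$, let $\hat\gamma$ be its dyadic parent and put $\pi(\gamma)=(\hat\gamma)^*$. Then

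$$\|z_\gamma-z_{\pi(\gamma)}\|\le7\ell.$$

An application of $\pi$ either more than doubles the mass, or doubles the side without decreasing the mass. Along an orbit the first alternative occurs only finitely often. Hence every orbit reaches a good cube of side one after finitely many steps.

We can therefore enumerate the good cubes so that $\pi(\gamma)$ always precedes $\gamma$. Let $\mathbf x$ be the corresponding sequence of points $z_\gamma$. For $h\le1$, a gap greater than $h$ can come only from a cube of side greater than $h/7$. Sum (10) over these sides and use that $I$ is nonincreasing. ■

*Proof of Theorem 1* By (1) and (2), $d^\pm_\mu(-1;\Psi)\le\Delta^\pm(K)$. Lemma 3 gives $d^+_\mu(-1;\Psi)\ge\tau(K)$. Each $h$-component $A$ of $K$ is relatively open, so it has positive mass, and $\mu_h(x)\le\mu(A)$ for $x\in A$. Thus $I(h)\ge M(h)$, and $d^-_\mu(-1;\Psi)\ge\kappa(K)$.

By Lemma 2, it remains to construct dense sequences with prescribed $\chi^+(n_{\mathbf x})$ or $\chi^-(n_{\mathbf x})$. We may assume that $K$ is infinite, since otherwise all the exponents vanish.

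Call a finite list *$h$-dense* if every point of $K$ is within distance $h$ of it. Such a list has at least $N(h)$ terms. A *greedy step* appends a point of $K$ at maximal distance from the list. Consecutive greedy steps have positive, nonincreasing gaps, and a list is $h$-dense exactly when the next greedy gap is at most $h$.

*Upper dimension.* A purely greedy sequence is dense and has $n_{\mathbf x}(h)\ge N(h)$. It therefore attains $\Delta^+(K)$.

Let $\tau(K)\le a<\Delta^+(K)$. Choose dense sequences $\mathbf y^j$ and numbers $0<\varepsilon_j\le2^{-j}$ such that

$$n_{\mathbf y^j}(h)\le h^{-a-1/j}\qquad\text{for }h\le\varepsilon_j.$$

Start with an $\varepsilon_1$-dense list. Stage $j$ begins with an $\varepsilon_j$-dense list and has two parts.

First make greedy steps, with gaps $t_1\ge t_2\ge\cdots$, and stop after the first $i$ for which $i\ge t_i^{-a}$. Such an $i$ exists. Otherwise $a>0$ and $N(i^{-1/a})\le i+O(1)$ as $i\to\infty$, which would give $\Delta^+(K)\le a$. Then append an initial segment of $\mathbf y^j$ that is $\varepsilon_{j+1}$-dense.

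The resulting sequence $\mathbf x$ is dense. Stage $j$ contributes nothing to $n_{\mathbf x}(h)$ when $h\ge\varepsilon_j$. When $h<\varepsilon_j$, its first part contributes at most $1+h^{-a}$, by the stopping rule, and its second part at most $h^{-a-1/j}$. So for each fixed $J$ and all $h<1$,

$$n_{\mathbf x}(h)\le C_J+3\log_2(1/h)\,h^{-a-1/J}.$$

At the stopping index of stage $j$ we have $n_{\mathbf x}(t_i/2)\ge t_i^{-a}$ and $t_i\le2^{-j}$. Hence $\chi^+(n_{\mathbf x})=a$.

*Lower dimension.* Let $\kappa(K)\le a\le\Delta^-(K)$. We construct scales $h_j$ and lists $E_j$, each extending the previous one. The list $E_j$ will be $h_j$-dense, with mutual distances greater than $h_j$. Start with any such list for $h_0=1$.

Given $E_{j-1}$, choose $h_j<h_{j-1}/2$ such that

$$\#E_{j-1}\le h_j^{-1/j},\qquad M(2h_j)\le h_j^{-a-1/j}.$$

Make greedy steps as long as the list has fewer than $h_j^{-a}$ terms and is not $h_j$-dense. Then enlarge it to a maximal set $E_j\subset K$ with mutual distances greater than $h_j$. Append the additional points one at a time, choosing a point within $4h_j$ of the current list whenever there is one.

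An additional point with gap greater than $4h_j$ is the first listed point of its $4h_j$-component in $E_j$. There are at most $M(2h_j)$ such components, because moving each point of a $2h_j$-chain in $K$ to a nearest point of $E_j$ gives a $4h_j$-chain. All gaps after stage $j$ are at most $h_j$. Consequently

$$n_{\mathbf x}(4h_j)\le\#E_{j-1}+h_j^{-a}+1+M(2h_j)\le4h_j^{-a-1/j}.$$

Conversely, let $h_j\le h<h_{j-1}$. All gaps in $E_{j-1}$ exceed $h$. The greedy gaps of stage $j$ also exceed $h$ until the list is $h$-dense or has at least $h_j^{-a}$ terms. Hence $n_{\mathbf x}(h)\ge\min\{N(h),h^{-a}\}$. It follows that $\chi^-(n_{\mathbf x})=a$. ■

*Proof of Theorem 2* Conditions (6) and (7) follow from (2), (3) and (5).

Suppose that $b^+<1$, so that $a^+=b^+$. Take $a^+<s<1$ and $a^-<\sigma\le s$. Then $I(t)\le Ct^{-s}$ for $t\le1$, and there are arbitrarily small $t$ with $I(t)\le t^{-\sigma}$. For such a $t$, put $h=t^{1-s+\sigma}\ge t$. Splitting the integral in (4) at $t$ gives

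$$N(h)\le C(t^{1-s}/h+t^{-\sigma})=2Ct^{-\sigma}.$$

Thus $b^-\le\sigma/(1-s+\sigma)$. Letting $s\downarrow a^+$ and $\sigma\downarrow a^-$ proves (8).

For the converse, call $(a^-,a^+,b^-,b^+)$ the *type* of a measure. The *disjoint sum* of two measures is their average after a translation that makes their supports disjoint. For small $h$, both $I(h)$ and $N(h)$ add under this operation.

*Step 1. If $0\le s\le p$, the coordinatewise maximum of a type and $(s,s,s,s)$ is a type.*

Take the disjoint sum with a measure satisfying $\mu_h(x)\asymp h^s$ on its support. A point mass, a product of Cantor measures, or Lebesgue measure on a cube will do.

*Step 2. Suppose that $0<\alpha=\beta\le p$ or $1\le\alpha<\beta\le p$. If $\nu$ has type $(a^-,a^+,b^-,b^+)$, then $(a^-,\max\{a^+,\alpha\},b^-,\max\{b^+,\beta\})$ is a type.*

Choose $0<\beta_j<\beta$ with $\beta_j\to\beta$. Put $\lambda_j=0$ if $\alpha=\beta$, $\lambda_j=(\beta-\alpha)/(\alpha-1)$ if $1<\alpha<\beta$, and $\lambda_j=j$ if $1=\alpha<\beta$. In each case

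$$\alpha_j:=\frac{\beta_j+\lambda_j}{1+\lambda_j}\to\alpha.$$

For small numbers $\eta_j>0$, to be chosen below, set

$$L_j=\lceil\eta_j^{-\beta_j/p}\rceil,\quad R_j=\lceil\eta_j^{-\lambda_j}\rceil,\quad \ell_j=L_j\eta_j,\quad\varepsilon_j=\eta_j/R_j.$$

Let $F_j$ consist of the points of $\varepsilon_j\mathbb Z^p\cap[0,\ell_j]^p$ with at most one coordinate outside $\eta_j\mathbb Z$. Then

$$\#F_j\asymp L_j^pR_j\asymp\varepsilon_j^{-\alpha_j},\qquad N(F_j,\eta_j/3)\ge\eta_j^{-\beta_j},\qquad N(F_j,h)\le Ch^{-\beta}\quad(h\le1).\tag{11}$$

For $h\ge\eta_j$, the last bound follows from $N(F_j,h)\le(1+\ell_j/h)^p$. For $h<\eta_j$, note that $F_j$ lies on at most $CL_j^p$ segments of length $\eta_j$. So $N(F_j,h)\le C\eta_j^{-\beta}\min\{R_j,\eta_j/h\}$, and either $R_j=1$ or $\beta\ge1$.

Put $\sigma_j=\#F_1+\dots+\#F_j$. Since $\beta_j<p$, we can make $\ell_j$ arbitrarily small by decreasing $\eta_j$. Choose the $\eta_j$ recursively so that $\ell_{j+1}\le\varepsilon_j/2$, and so that the interval $[\ell_{j+1},\sigma_j^{-j}]$ contains points $h_j,h_j'$ with

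$$I_\nu(h_j)\le h_j^{-a^--1/j},\qquad N_\nu(h'_j)\le (h'_j)^{-b^--1/j}.$$

Here the subscript indicates the measure $\nu$.

List the origin, followed by $F_1\setminus\{0\},F_2\setminus\{0\},\dots$. Order each set so that every point is at distance $\varepsilon_j$ from an earlier point of $F_j$. All gaps in $F_j\setminus\{0\}$ then equal $\varepsilon_j$. The set $K'=\bigcup_jF_j$ is compact.

For $\ell_{j+1}\le h<\ell_j$ and $j\ge2$, we have $\sigma_{j-1}\le h^{-1/(j-1)}$ and

$$n_{\mathbf x}(h)\le1+\sigma_{j-1}+\#F_j\,\mathbf 1\{h<\varepsilon_j\},\qquad N(K',h)\le1+\sigma_{j-1}+N(F_j,h).$$

Also $n_{\mathbf x}(\varepsilon_j/2)\ge\#F_j$. By (11), $\chi^+(n_{\mathbf x})=\alpha$ and $\Delta^+(K')=\beta$.

On $[\ell_{j+1},\sigma_j^{-j}]$, both $n_{\mathbf x}(h)$ and $N(K',h)$ are at most $1+\sigma_j\le1+h^{-1/j}$. So the disjoint sum of $\nu$ and the measure from Lemma 2 has the required type.

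*Step 3. If $0<b<b'\le1$, then $\big(b(1-b')/(1-b),\,b',\,b,\,b'\big)$ is a type.*

Put $\xi=(1-b)/b$ and $\rho=\xi b'/(1-b')\in(1,\infty]$. Let $\rho_j=\rho$ if $\rho$ is finite, and $\rho_j=j+1$ otherwise. Define

$$L_0=2,\qquad L_j=\lceil L_{j-1}^{\rho_j}\rceil,\qquad\varepsilon_j=L_{j-1}^{-\xi}/L_j.$$

On a coordinate axis, take an increasing sequence that makes $L_1$ steps of length $\varepsilon_1$, then $L_2$ steps of length $\varepsilon_2$, and so on. It is bounded, because $L_j$ grows at least doubly exponentially.

The $h$-neighbourhood of the sequence in the line has length $2h+\sum_iL_i\min\{\varepsilon_i,2h\}$. So for $\varepsilon_j\le h<\varepsilon_{j-1}$,

$$n_{\mathbf x}(h)\asymp L_{j-1},\qquad N(h)\asymp L_{j-1}+L_{j-1}^{-\xi}/h.$$

Since $\log L_j/\log L_{j-1}\to\rho$, we obtain

$$\chi^-(n_{\mathbf x})=\frac1{\xi+\rho}=\frac{b(1-b')}{1-b},\qquad\chi^+(n_{\mathbf x})=\frac\rho{\xi+\rho}=b',$$

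with the limiting values $0$ and $1$ when $\rho=\infty$.

The weighted arithmetic–geometric mean inequality gives $N(h)\ge cL_{j-1}^{1-b}(L_{j-1}^{-\xi}/h)^b=ch^{-b}$. This order is attained at $h=L_{j-1}^{-1/b}\in[\varepsilon_j,\varepsilon_{j-1})$. So the lower box dimension is $b$. The upper box dimension is at most one, and hence equals $b'$ by Lemma 2, (3) and (5).

*Step 4. If $1\le b\le p$, then $(0,1,b,b)$ is a type.*

For $p=1$, apply Example 1 to $[0,1]$. Otherwise choose a compact set $A\subset[0,1]^{p-1}$ with box dimension $b-1$, and apply Example 1 to the cone

$$\{t(1,y):0\le t\le1,\ y\in A\}.$$

The cone is a Lipschitz image of $[0,1]\times A$ and contains a bi-Lipschitz copy of $[\frac12,1]\times A$. So its box dimension is $b$.

*Step 5. Every quadruple satisfying (6)–(8) is a type.*

Suppose first that $b^+<1$, so that $a^+=b^+$.

- If $b^-=b^+$, all four numbers are equal by (8). Apply Step 1 to a point mass.
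- If $0=b^-<b^+$, apply Step 2 to a point mass, with $\alpha=\beta=b^+$.
- If $0<b^-<b^+$, use Step 3 with $(b,b')=(b^-,b^+)$, followed by Step 1 with $s=a^-$.

Now suppose that $b^+\ge1$, so that $a^+\ge1$. Start from a point mass if $b^-=0$, from Step 3 with $(b,b')=(b^-,1)$ if $0<b^-<1$, and from Step 4 with $b=b^-$ if $b^-\ge1$. Step 2 with $(\alpha,\beta)=(a^+,b^+)$ gives the type $(0,a^+,b^-,b^+)$. Step 1 with $s=a^-$ finishes the construction. ■

The proof of Theorem 3 uses two more lemmas. The first compares $I_q$ with sums over packings (cf. Germinet and Tcheremchantsev, 2006).

**LEMMA 4** *Let $q<-1$ and $s>0$, and suppose that $I_q(t)\le At^{-s}$ for $0<t\le1$. If $h\le1$ and the balls $B(x_i,h)$ are disjoint and centred in $K$, then*

$$\sum_i\mu_h(x_i)^{-\theta}\le C(q,s)\,Ah^{-s}.$$

*Proof* For $n\ge0$, put $h_n=(1+2^{-n})h/2$ and $t_n=h_n-h_{n+1}=2^{-n-2}h$. If $y\in B(x_i,h_{n+1})$, then $B(y,t_n)\subset B(x_i,h_n)$. Hence

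$$J_{i,n}:=\int_{B(x_i,h)}\mu_{t_n}(y)^q\,d\mu(y)\ge\mu_{h_{n+1}}(x_i)\,\mu_{h_n}(x_i)^q.$$

The numbers $\phi_n=-\log\mu_{h_n}(x_i)$ are bounded, since $h_n\ge h/2$. They satisfy $|q|\phi_n\le\phi_{n+1}+\log J_{i,n}$. Iteration gives

$$\theta\phi_0\le\sum_{n\ge0}w_n\log J_{i,n},\qquad w_n=\theta|q|^{-n-1},\qquad\sum_nw_n=1.$$

By the arithmetic–geometric mean inequality,

$$\mu_h(x_i)^{-\theta}\le\Big(\prod_nt_n^{-sw_n}\Big)\sum_nw_nt_n^sJ_{i,n}=C(q,s)\,h^{-s}\sum_nw_nt_n^sJ_{i,n}.$$

Sum over $i$, using $\sum_iJ_{i,n}\le I_q(t_n)\le At_n^{-s}$. ■

The second lemma is a standard estimate of the kind due to Kneser (1951). Write $K^t=K+[-t,t]^p$.

**LEMMA 5** *For $0<\eta\le h/4$, we have $\operatorname{vol}(K^{h/2}\setminus K^{h/2-\eta})\le C\eta h^{p-1}N(h)$.*

*Proof* Pass from $K^{h/2-\eta}$ to $K^{h/2}$ by enlarging the added box in one coordinate at a time. Each line in that coordinate direction meets the current set in intervals of length at least $h/2$. Each interval grows by at most $2\eta$, so the volume is multiplied by at most $1+4\eta/h$. After $p$ steps the increase is at most $C(\eta/h)\operatorname{vol}(K^{h/2})$. Finally, $\operatorname{vol}(K^{h/2})\le(3h)^pN(h)$. ■

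*Proof of Theorem 3* Fix $s>|q|d$, so that Lemma 4 applies. For $L$ disjoint balls of radius $h$ centred in $K$, Jensen's inequality gives $\sum_i\mu_h(x_i)^{-\theta}\ge L^{|q|}$. Thus $L\le Ch^{-s/|q|}$, and $b\le d$ follows. Clearly $b\le p$. The lower bound in (9) was noted after Definition 4.

*The upper bound.* Fix $\beta>b$. Let $u$ be uniform on $[0,1)^p$, which suffices by periodicity, and let $h=r^{-m}$. Put

$$\gamma(z)=z+(-h/2,h/2]^p,\qquad\rho(z)=h/2-\operatorname{dist}(z,K).$$

If $\mu(\gamma(z))>0$, then $\rho(z)\ge0$. For measurable $f\ge0$, the sum of $f$ over the centres of $\Gamma_h+u$ has expectation $h^{-p}\int f$.

Let $\eta_0=h^{1+\beta}$. By Lemma 5, for large $m$ the expected number of centres with $0\le\rho(z)<\eta_0$ is at most $Ch^\beta N(h)$. This is summable in $m$. So almost surely there are no such centres for all large $m$.

Next fix $\eta\le h/2$, and let $\{x_i\}\subset K$ be a maximal set with mutual distances greater than $\eta/2$. If $\eta\le\rho(z)<2\eta$, then some $i$ satisfies

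$$h/2-2\eta<\|z-x_i\|\le h/2-\eta/2.$$

In particular $B(x_i,\eta/4)\subset\gamma(z)$. For fixed $i$, the displayed condition defines a set of points $z$ of volume at most $4p\eta h^{p-1}$. The balls $B(x_i,\eta/4)$ are disjoint, so Lemma 4 gives

$$E\sum_{\eta\le\rho(z)<2\eta}\mu(\gamma(z))^{-\theta}\le\frac{4p\eta}h\sum_i\mu_{\eta/4}(x_i)^{-\theta}\le C\,\frac{\eta^{1-s}}h.$$

Sum this over the $O(m)$ values $\eta=2^k\eta_0\le h/2$, $k\ge0$. The centres with $\rho(z)\ge\eta_0$ then contribute at most $Cm\,h^{-s-\beta(s-1)_+}$ in expectation. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$S_q(h,u)\le m^3h^{-s-\beta(s-1)_+}\quad\text{for all large }m.$$

Letting $s\downarrow|q|d$ and $\beta\downarrow b$ along sequences proves (9).

*Sharpness.* Put $T=|q|d$, and let $\mathbf e$ be the first unit vector. We work with finite measures, since normalization does not affect exponents. Let

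$$\nu_0=\sum_{k\ge1}2^{-kT/\theta}\delta_{2^{-k}\mathbf e}.$$

At radius $2^{-n}$, the atoms with $k\le n-2$ are isolated and contribute $\asymp2^{nT}$ to $I_q$. The others have total mass $O(2^{-nT/\theta})$, and their balls contain the $n$th atom, so they contribute $O(2^{nT})$. Hence $\nu_0$ has HP dimension $d$. Its support has box dimension zero, which settles the case $b=0$.

Let $b>0$, and choose $0<b_j<b$ with $b_j\to b$. For the $j$th block take $h=h_j=r^{-m_j}$ and

$$L=\lceil h^{-b_j/p}\rceil,\qquad Q=L^p,\qquad\eta=h/Q,\qquad\omega=(Q\eta^T)^{1/\theta}.$$

Since $b_j<p$ and $b_j|q|<T$, we can take $m_j$ so large that $4Lh\le2^{-j-3}$ and $Q^{|q|}\le\eta^{-T}$. The second condition says that $\omega\le1/Q$.

Enumerate $\{0,\dots,L-1\}^p$ as $v_0,\dots,v_{Q-1}$, and put

$$y_i=2^{-j}\mathbf e+4hv_i+i\eta\mathbf e,\qquad y_i'=y_i+\eta\mathbf e,\qquad\nu_j=\sum_{i=0}^{Q-1}\big(Q^{-1}\delta_{y_i}+\omega\delta_{y'_i}\big).$$

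The measure $\nu_j$ has mass at most two. Its support $K_j$ lies in $2^{-j}\mathbf e+[0,2^{-j-3}]^p$, and points of different pairs are at least $3h$ apart.

We claim that

$$\nu_j(B(x,t))\ge ct^b\qquad(x\in K_j,\ \eta\le t\le1).\tag{12}$$

If $t\le2h$, the ball contains some $y_i$, and $1/Q\ge ch^{b_j}\ge ct^b$. If $t>2h$, it contains at least $\min\{L,t/(8h)\}^p$ of the points $y_i$. Its mass is then at least $c\min\{1,t^ph^{b_j-p}\}\ge ct^b$. This proves (12).

It follows that, for $0<t\le1$,

$$\int\nu_j(B(x,t))^q\,d\nu_j(x)\le Ct^{-T},\qquad N(K_j,t)\le Ct^{-b}.\tag{13}$$

For $t\ge\eta$, the first bound comes from (12) and $b|q|\le T$. For $t<\eta$, the integral equals $Q^{|q|}+Q\omega^{-\theta}\le2\eta^{-T}$. The second bound follows from (12) and a maximal packing when $t\ge2\eta$, and from $\#K_j=2Q$ otherwise.

Now let $\nu=\delta_0+\sum_{j\ge1}j^{-2}\nu_j$. The blocks with $2^{1-j}\le t$ lie in $B(0,t)$. Together with the origin, they contribute $O(1)$ to $I_q(t)$ and to $N(t)$. By (13), each of the remaining $O(\log(1/t))$ blocks contributes at most $Cj^{2\theta}t^{-T}$ to $I_q(t)$ and $Ct^{-b}$ to $N(t)$. Also $N(h_j)\ge h_j^{-b_j}$. Therefore $d^+_\nu(q;\Psi)\le d$, and the support of $\nu$ has upper box dimension $b$.

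Let $\mu$ be the normalized disjoint sum of $\nu$ and a translate of $\nu_0$. Then $d_\mu(q;\Psi)=d$ and $\Delta^+(K)=b$. If $T\le1$, the two bounds in (9) coincide and we are done.

Suppose that $T>1$, and fix any $u$. In block $j$, the intervals $[y_{i,1},y'_{i,1})$ between first coordinates tile $\mathbb R/h\mathbb Z$. So one of them contains a point of $u_1+h\mathbb Z$. For that $i$, the points $y_i$ and $y'_i$ lie in different cubes of $\Gamma_h+u$. For large $j$, the cube containing $y_i'$ contains no other atom. Hence

$$S_q(h_j,u)\ge c\,\omega^{-\theta}=c\,h_j^{-T}Q^{T-1}\ge c\,h_j^{-T-b_j(T-1)}.$$

Thus $D_\mu(q;u)\ge d+b(d-1/|q|)$ for every $u$. By (9), equality holds for almost every $u$. ■
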